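# The Spiral Optimization Algorithm: Heavy-Tailed Running Times From Random Initial Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—We bound from below the number $T$ of iterations that the convergent spiral optimization (SPO) algorithm of Tamura and Yasuda needs to reach a fixed, sufficiently small gradient norm. The dimension is $n\ge3$, the $m$ initial points are uniform in a bounded open set containing the minimizer, and the rotation matrix and step rate are any that their conditions allow. Let $\kappa=1$ for odd $n$ and $\kappa=2$ for even $n$. On every strictly convex quadratic, $\Pr(T>t)\ge ct^{-\alpha}$ for large $t$, where $\alpha=\min\{\kappa(m-1),n+\kappa\}/2$. Hence the mean of $T$ is infinite with two points, and with three if $n$ is odd. The exponent is exact for two points on the sphere function, and on all these quadratics when $n$ is divisible by a power of two that is at least $2m$. For each rotation matrix we also construct a strongly convex $C^1$ function on which $T$ has no finite moment of positive order, whatever $m$ is. For odd $n$, we construct a strictly convex $C^\infty$ function on which the mean is infinite for every $m$.**

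***Index Terms*—Direct search, heavy tail, hitting time, lower bound, spiral optimization (SPO) algorithm.**

## I. Introduction

The SPO algorithm [1] minimizes a function by turning a population of points around its best member. Building on their periodic descent directions [2] and on pattern search theory [3], Tamura and Yasuda [4] proposed a version that contracts the population only after $2n$ failed iterations. Their main theorem states that the gradient norm has lower limit zero for a $C^1$ objective with a compact level set. Their condition on the initial points holds almost surely for a random placement, which is what their experiments use.

It is natural to ask whether this statement can be strengthened to a bound on the expected running time. The experiments give reason for doubt. With two points on the five-dimensional sphere function, ten trials of one setting took between 435 and 3081 iterations. On the Schwefel quadratic they took between 471 and 32756.

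The following studies are the closest to this question. Audet [5] showed by examples that several convergence statements for pattern search cannot be strengthened. The complexity bounds for direct search in [6], [7] require sufficient decrease, which the SPO algorithm does not impose, and they depend on the quality of the polling set. Probabilistic direct search redraws its directions at every iteration. Its convergence and nonconvergence are analyzed in [8] and [9]. Among nature-inspired methods, the (1+1) evolution strategy has expected hitting time $\Theta(n\log(1/\varepsilon))$ on the sphere function [10]. Lehre and Witt [11] proved that basic particle swarm optimization with one or two particles can have infinite expected hitting time on the one-dimensional sphere function, because it stagnates with positive probability. We know of no earlier bound on the running time of the SPO algorithm.

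This paper shows that no bound on the expected running time holds under the hypotheses of [4], for any population size, when $n\ge3$. On strictly convex quadratics the algorithm does terminate almost surely, in contrast to [11]. There its running time has a power-law lower tail bound, whose exponent depends on the parity of $n$ and is sharp in the cases listed in Theorem 4.

Section II defines the algorithm, and Section III states the results. Section IV analyzes the dynamics on quadratics. Sections V and VI prove the lower and upper bounds. Section VII gives a placement that removes the heavy tail on quadratics and reexamines the data of [4].

We use the following notation. $\langle x,y\rangle$ and $|x|$: the Euclidean inner product and norm. $P_W$: the orthogonal projection onto $W$. $(x,y):=\langle Ax,y\rangle$ and $\|x\|^2:=(x,x)$, for a symmetric positive definite $A$. $c,C$: positive constants that may change from line to line. They may depend on the problem and the settings, including $n$ and $m$, but not on $t$ or, unless stated, on the placement.

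## II. Definition of the Algorithm and Its Running Time

### A. Rotation Matrices

Condition 1 of [4] requires that the rotation matrix satisfy $R^{2n}=I$, and that each $R^i$ with $0\le i<2n$ equal $-R^j$ for exactly one $j$ in the same range. This forces $R$ to have order $2n$, so $R^n=-I$. Condition 2 requires a vector whose images under the powers of $R$ span $\mathbb R^n$. Thus $R$ is orthogonal with characteristic polynomial $\lambda^n+1$. We call every such matrix *admissible*. The one used in [4] is
$$R(x_1,\dots,x_n)^\top=(-x_n,x_1,\dots,x_{n-1})^\top. \tag{1}$$

The eigenvalues are simple, so $\mathbb R^n$ is the orthogonal sum of the minimal invariant subspaces of $R$, which we call *modes*. All modes are planes, except for the line $\ker(R+I)$ when $n$ is odd. The ratio of two different eigenvalues is a nontrivial $n$th root of unity. Diagonalizing $R$ therefore gives
$$\frac1n\sum_{l=0}^{n-1}\langle x,R^ld\rangle R^ld=\sum_W\frac{|P_Wd|^2}{\dim W}P_Wx, \tag{2}$$
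where $W$ runs over the modes. Taking the inner product with $x$ and using $R^n=-I$, we obtain
$$\max_l\,\langle x,R^ld\rangle\ge\Big(\frac12\sum_W|P_Wx|^2|P_Wd|^2\Big)^{1/2}. \tag{3}$$

We let $U$ be the mode with eigenvalue $-1$ if $n$ is odd, and the mode with eigenvalues $e^{\pm i\pi/n}$ if $n$ is even. We put $V=U^\perp$ and $\kappa=\dim U$.

### B. Convergent SPO Algorithm

Fix $h\in(0,1)$ and initial points $p_1,\dots,p_m$, where $m\ge2$. The population is only ever rotated and scaled as a whole. Hence [4, Algorithm 2] can be written as follows, with center $x_k$, *pivot* $i_k$ and step size $\gamma_k$. Iteration $-1$ selects the best initial point.

**Algorithm 1.**

*Step 0.* Set $k=-1$, $x_{-1}=p_1$, $i_{-1}=1$ and $\gamma_{-1}=1$.

*Step 1.* Form the trial points
$$x_k+\gamma_kR^{k+1}(p_i-p_{i_k})\qquad(i=1,\dots,m).$$

*Step 2.* Take the best trial point, with the least index in case of a tie. If it is strictly better than $x_k$, the iteration *succeeds*, and this point and its index become $x_{k+1}$ and $i_{k+1}$. Otherwise the iteration *fails*, and the center and pivot are kept.

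*Step 3.* Increase $k$ by one. If $k\ge2n$ and the last $2n$ iterations failed, set $\gamma_k=h\gamma_{k-1}$. Otherwise set $\gamma_k=\gamma_{k-1}$. Return to Step 1.

The vectors $R^l(p_i-p_{i'})$ with $i\ne i'$ are the *edges*. There are at most $q:=2nm^2$ of them. *Level* $j$ consists of the iterations with $\gamma_k=h^j$. A level with $S$ successes contains at most $2n(S+1)$ iterations $k\ge0$.

The *history* of a run is its sequence of pivots. It determines the successes, the step sizes, and the edges along which the center has moved.

### C. Random Placement

Throughout, $n\ge3$, $R$ is admissible, and $h\in(0,1)$ is arbitrary. The minimizer of the objective $f$ is taken as the origin. The points $p_i$ are independent and uniform in a bounded open set $Q\ni0$. As in the experiments of [4], the running time is
$$T=\min\{k\ge0:\ |\nabla f(x_k)|<\varepsilon\}.$$

*Remark 1:* The proof of [4, Lemma 4] treats the integer span of the edges as a discrete set. This is correct for $m=2$. For $m\ge3$ the span almost surely has rank $n(m-1)>n$, so it is not discrete. We therefore do not use the convergence theorem of [4], and we allow $T=\infty$. Termination on quadratics is proved in Proposition 1.

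## III. Tail Bounds

### A. Clues to Slow Runs

The shape of the population is drawn once and is never repaired. The following informal description of two bad shapes guides the proofs.

*Point 1 (flat placement):* Suppose that all edges have $U$-components of size $b\ll1$. On a quadratic, the algorithm first minimizes along $V$ and contracts until $\gamma_k\approx b$. After that it advances along $U$ by only $b^2$ per iteration.

*Point 2 (close pair):* Suppose that two points are close and their edge has a tiny $U$-component. They can keep overtaking each other. These successes prevent contraction, so the other points remain too far away to help.

The difficulty lies in Point 1. When competing points have nearly equal values, the center may creep along $U$ without contracting. We must rule this out over an unbounded number of levels.

### B. Lower Bounds

In Theorems 1–3, $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $f$, $Q$ and $R$. The bounds hold for all sufficiently large $t$.

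*Theorem 1:* Let $f$ be a strictly convex quadratic. For every $m\ge2$,
$$\Pr(T>t)\ge ct^{-\alpha},\qquad \alpha=\tfrac12\min\{\kappa(m-1),\,n+\kappa\}.$$
In particular, $\mathbb E\,T=\infty$ if $m=2$, or if $m=3$ and $n$ is odd. Moreover, $\mathbb E\,T^{(n+\kappa)/2}=\infty$ for every $m$.

The next two theorems concern functions of the form
$$f(x)=|P_Ux|^2+\varphi(|P_Vx|),\qquad \varphi(0)=\varphi'(0)=0. \tag{4}$$

*Theorem 2:* Let $\varphi'(r)=r+1/\log(e+1/r)$ for $r>0$. Then (4) is strongly convex and $C^1$, and for every $m\ge2$,
$$\Pr(T>t)\ge c(\log t)^{-2\kappa(m-1)}.$$
Hence $\mathbb E\,T^p=\infty$ for all $p>0$.

*Theorem 3:* Let $\varphi''(r)=\exp(-r^{-n})$ for $r>0$. Then (4) is strictly convex, coercive and $C^\infty$, and for every $m\ge2$,
$$\Pr(T>t)\ge ct^{-\kappa}/\log t.$$
Hence $\mathbb E\,T=\infty$ for odd $n$, and $\mathbb E\,T^2=\infty$ for even $n$.

Both functions satisfy the hypotheses of the convergence theorem of [4].

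### C. Upper Bounds

*Theorem 4:* Let $f$ be a strictly convex quadratic, let $\varepsilon>0$, and let $t\ge2$.

1) If $n$ is divisible by a power of two that is at least $2m$, then $\Pr(T>t)\le Ct^{-(m-1)}\log t$.
2) If $4\mid n$ and $m\ge3$, then $\mathbb E\,T<\infty$.
3) If $m=2$ and $f(x)=|x|^2$, then $\Pr(T>t)\le Ct^{-1/2}$ for odd $n$, and $\Pr(T>t)\le Ct^{-1}\log t$ for even $n$.

The exponents in 1) and 3) equal $\alpha$. By 2) and Theorem 1, when $4\mid n$ and $\varepsilon\le\varepsilon_0$, the mean on a strictly convex quadratic is finite exactly when $m\ge3$.

## IV. Analysis of Dynamics

In this section $f(x)=\|x\|^2$, and the initial points lie in a fixed bounded set. Let $L=L(q)$ be the integer of Lemma A in Appendix A. Define
$$\delta=\min_W\max_{i,i'}|P_W(p_i-p_{i'})|,$$
and assume $\delta>0$. Let $\eta>0$ be the least value of $\|z\|$ over the nonzero sums $z$ of at most $L$ edges. Both $\delta$ and $\eta$ are at most $C$. Put
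$$\rho_j=\min\{h^{-j},\delta^{-1}\}\ge c.$$

*Lemma 1:* Every center of level $j$ satisfies $\|x_k\|\le Ch^j\rho_j$.

*Proof:* Since $f(x_k)$ does not increase, $\|x_k\|\le C$. This settles $j=0$. For $j\ge1$, it suffices to prove $\|x\|\le Ch^j/\delta$ for the first center $x$ of the level.

The preceding $2n$ iterations failed at $x$, with a fixed pivot $i'$ and with step sizes at most $h^{j-2n}$. Hence $(x,R^ld)\ge-Ch^j$ for all $l$ and all $d=p_i-p_{i'}$. By (3),
$$|P_WAx|\,|P_Wd|\le Ch^j.$$
For each mode $W$, some $i$ gives $|P_Wd|\ge\delta/2$. Therefore $|Ax|\le Ch^j/\delta$. ∎

*Lemma 2:* Level $j$ contains at most $C\rho_j^2/\eta^2$ iterations.

*Proof:* Consider $L$ consecutive successes of level $j$, with total decrease $\Delta$. A step $v$ from $x$ decreases $f$ by $-2(x,v)-\|v\|^2$. If the same step is taken from $x$ and from $x'$, it follows that $|(x-x',v)|\le\Delta/2$.

By Lemma A, two of the centers have squared distance at most $L\Delta/2$. They are distinct because $f$ strictly decreases. Hence $\Delta\ge2h^{2j}\eta^2/L$. By Lemma 1, the total decrease during the level is at most $Ch^{2j}\rho_j^2$. This bounds the number of successes, and therefore the number of iterations. ∎

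*Proposition 1:* We have $T\le C\delta^{-2}\eta^{-2}\log(2+1/\varepsilon)$, with $C$ independent of $\varepsilon$.

*Proof:* By Lemma 1, every iteration $k<T$ belongs to a level with $h^j\ge c\varepsilon\delta$. Over the levels with $h^j\ge\delta$, the sum of $\rho_j^2$ is geometric and is at most $C\delta^{-2}$. At most $C\log(2+1/\varepsilon)$ other levels remain, and each has $\rho_j^2=\delta^{-2}$. Now apply Lemma 2. ∎

We next study runs inside $V$. Fix distinct points $u_1=0,u_2,\dots,u_m\in V$ such that $P_Wu_2\ne0$ for every mode $W\subset V$. The *reduced run* from $y\in V$ has initial points $y+u_i$ and objective $\|\cdot\|^2$ on $V$. Here $y$ ranges over a bounded set $Y\subset V$, and **constants may depend on** $u=(u_i)$.

The proofs of Lemmas 1 and 2 apply unchanged in $V$. Thus every level of the reduced run has at most $L_0$ iterations, for a constant $L_0$, and the trial points of level $j$ have norm at most $Ch^j$.

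The *margin* of level $j$ is the least difference in objective value between two trial points of one iteration of that level. The next lemma bounds the volume of near ties uniformly in $j$. Its proof adapts the comparison of cutting with expansion that is standard for piecewise expanding maps [12], [13].

*Lemma 3:* For all $j\ge0$ and $\mu>0$, the set of $y\in Y$ for which level $j$ has margin at most $\mu h^{2j}$ has volume at most $C\mu$.

*Proof:* Choose a unit vector $e\in V$ with $(e,d)\ne0$ for every edge $d$. By Fubini's theorem, it suffices to prove the bound on a segment $I$ parallel to $e$, of bounded length and with parameter $\tau$.

Let $N_j$ be the least number of disjoint open intervals that cover $I$ up to a finite set and on each of which the history before level $j$ is constant. Then $N_0=1$. Fix $\ell$ with $(q+1)h^\ell\le1/2$.

On one of these intervals $I'$, the first center of level $j$ is $y'+\tau e$, with $y'$ constant. Levels $j,\dots,j+\ell-1$ contain at most $\ell L_0$ iterations. Any two trial points of one of these iterations therefore have the form $x$ and $x+h^{j+i}d$. Here $0\le i<\ell$, $d$ is an edge, and $x=y'+\tau e+h^j\beta$, where $\beta$ lies in a finite set independent of $j$ and $I'$. Their values differ by
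$$2h^{j+i}\big[(y'+\tau e,d)-h^ja\big], \tag{5}$$
where $a$ lies in a finite set of real numbers, again independent of $j$ and $I'$.

For a fixed $d$, distinct zeros of the functions (5) are at least $ch^j$ apart. Hence $I'$ contains at most $q(1+C|I'|h^{-j})$ zeros in total. Between consecutive zeros all the signs in (5) are constant, so the history before level $j+\ell$ is constant. Summing over $I'$ gives
$$N_{j+\ell}\le(q+1)N_j+Ch^{-j}.$$
Thus $h^{j+\ell}N_{j+\ell}\le\frac12h^jN_j+C$, and $N_j\le Ch^{-j}$ for all multiples $j$ of $\ell$.

For such a $j$, each of the boundedly many functions (5) has absolute value at most $\mu h^{2(j+i)}$ only on a set of length at most $C\mu h^j$. Multiplying by $N_j$ proves the bound for the levels $j,\dots,j+\ell-1$. ∎

## V. Proof of the Lower Bounds

### A. Common Setting

The stated properties of the functions (4) follow directly from $\varphi$. In Theorem 2, $\varphi(r)-r^2/2$ is convex and nondecreasing, and $\varphi'(r)\to0$ as $r\to0$. In Theorem 3, $\varphi$ is strictly convex and increasing, and all its derivatives vanish at $0$.

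Let $Q$ contain the open ball of radius $\varrho$ about the origin. Choose $f_0>0$ so that $K=\{f\le f_0\}$ lies in $\{|x|\le\varrho/4\}$. Choose a closed ball $B$ in the interior of $K$, and $\sigma>0$, such that $|P_Uz|\ge3\sigma$ on $B$. Put
$$\varepsilon_0=\inf\{|\nabla f(x)|:\ |P_Ux|\ge\sigma\}.$$
This is positive because $f$ is convex with the unique minimizer $0$. For $\varepsilon\le\varepsilon_0$, the run cannot stop while $|P_Ux_k|\ge\sigma$.

For the sphere function and $Q=(-5,5)^n$, one can take $\varepsilon_0=2/3$. This covers the tolerance $10^{-3}$ used in [4].

### B. Flat Placements

Consider the placements
$$p_i=z+u_i+w_i,\qquad z\in B,\quad u_i\in V,\quad w_i\in U,$$
with $u_1=w_1=0$, $|u_i|\le\varrho/4$ and $|w_i|\le b\le\varrho/4$. They lie in $Q^m$, and their density in the variables $(z,u,w)$ is constant. The allowed $w$ have volume $cb^{\kappa(m-1)}$. Almost every $u$ satisfies the assumptions of Lemma 3. Fix such a $u$, and let the constants depend on it.

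For Theorem 1, let $\Pi$ be the projection onto $V$ that is orthogonal for $(\cdot,\cdot)$. For Theorem 2, take $A=I$ and $\Pi=P_V$. In both cases, $f$ restricted to $z+V$ is a strictly increasing function of $\|\Pi x\|$. Hence the *flat run*, with $w=0$, has the same history as the reduced run from $\Pi z$.

*Lemma 4:* While the actual run has the same history as the flat run, their corresponding trial points differ by vectors in $U$ of length at most $C_1b$. If the histories agree before level $J$ and $C_1b\le\sigma$, then
$$T\ge\frac{\sigma}{2bh^J}.$$

*Proof:* The difference is a sum of vectors $\gamma_kR^{k+1}(w_i-w_{i'})$, at most one for each iteration. In the flat run, $\sum_k\gamma_k\le L_0/(1-h)$. This proves the first claim.

All points of the flat run have $U$-component $P_Uz$. Therefore $|P_Ux_k|\ge2\sigma$ up to the start of level $J$. Every later iteration changes $P_Ux_k$ by at most $2bh^J$. ∎

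Given numbers $\mu_0,\dots,\mu_{J-1}$, call $z$ *good* if, for every $j<J$, level $j$ of the reduced run from $\Pi z$ has margin greater than $\mu_jh^{2j}$. By Lemma 3,
$$\operatorname{vol}\{z\in B:\ z\text{ is not good}\}\le C\sum_{j<J}\mu_j. \tag{6}$$

*Proof of Theorem 1, first exponent:* Two trial points $x$ and $x+h^jd$ differ in value by $h^j(2x+h^jd,d)$. Suppose that the histories have agreed so far. Passing from the flat run to the actual run changes $x$ by at most $C_1b$ and $d$ by at most $2b$. It therefore changes this difference by at most $C_2bh^j$.

Take $\mu_j=C_2bh^{-j}$. By induction on the iterations, if $z$ is good, all comparisons before level $J$ have the same outcome in both runs, for every allowed $w$.

The right side of (6) is at most $Cbh^{-J}$. Choose $b=ch^J$, with $c$ so small that half of $B$ is good and $C_1b\le\sigma$. By Lemma 4, $T\ge ch^{-2J}$ on a set of $(z,w)$ of volume at least $ch^{J\kappa(m-1)}$.

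Let $G(u,t)$ be the volume of the set of $(z,w)$ with $z\in B$, $|w_i|\le\varrho/4$ and $T>t$. Since $J$ is arbitrary, we have shown that
$$\liminf_{t\to\infty}t^{\kappa(m-1)/2}G(u,t)>0$$
for almost every $u$. Integrating over $u$ and applying Fatou's lemma gives $\Pr(T>t)\ge ct^{-\kappa(m-1)/2}$ for large $t$. ∎

*Proof of Theorem 2:* While the histories agree, the $V$-components of the actual trial points are exactly the reduced trial points. Let $z$ be good. Let $r_1>r_2$ be the norms of two reduced trial points of one iteration of level $j<J$.

These points differ by $h^jd$, so $ch^j\le r_1\le Ch^j$. The margin then gives $r_1-r_2\ge c\mu_jh^j$. By convexity,
$$\varphi(r_1)-\varphi(r_2)\ge(r_1-r_2)\frac{\varphi(r_1)}{r_1}\ge\frac{r_1-r_2}{2}\,\varphi'\!\Big(\frac{r_1}{2}\Big)\ge\frac{c\mu_jh^j}{j+1}.$$
The terms $|P_Ux|^2$ of the two actual trial points differ by at most $Cbh^j$. Hence the choice $\mu_j=C_3b(j+1)$, with $C_3$ large, makes the histories agree before level $J$.

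The right side of (6) is now at most $CbJ^2$, so we may take $b=cJ^{-2}$. For large $J$, Lemma 4 gives $T>h^{-J}$ on a set of $(z,w)$ of volume at least $cJ^{-2\kappa(m-1)}$. Fatou's lemma completes the proof as before. ∎

### C. Close Pairs

Constants no longer depend on the placement. Take $p_1\in B$ and $p_2=p_1+d$, where $d$ is so small that $p_2\in K$ and $|d|\le\sigma$. Put the other points, if any, in the shell $3\varrho/4<|x|<\varrho$. For any set of such vectors $d$, the probability of these placements is a constant times its volume.

*Lemma 5:* Suppose that for every $x\in K$ with $|P_Ux|\ge\sigma$, there is an $l$ with $f(x+R^ld)<f(x)$. Then $T\ge\sigma/|P_Ud|$.

*Proof:* The center $x_0$ is $p_1$ or $p_2$, so $|P_Ux_0|\ge2\sigma$, and all later centers lie in $K$. Suppose that $\gamma_k=1$ and that the pivot is 1 or 2. A trial point with index $i\ge3$ is then farther than $\varrho/2$ from the center. It lies outside $K$ and is not accepted.

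Any $2n$ consecutive failures test all the vectors $R^ld$. By assumption, they cannot occur at a center with $|P_Ux_k|\ge\sigma$. Thus $\gamma_k=1$ until $|P_Ux_k|<\sigma$, and until then each iteration changes $P_Ux_k$ by at most $|P_Ud|$. ∎

For small $b\le\nu$, let $D(b,\nu)$ be the set of $d$ such that
$$b\le|P_Ud|\le2b,\qquad \nu\le|P_Wd|\le2\nu\quad\text{for all modes }W\ne U.$$
Its volume is $cb^\kappa\nu^{n-\kappa}$.

*Proof of Theorem 1, second exponent:* Let $d\in D(b,\nu)$ and $|P_Ux|\ge\sigma$. By (3), some $l$ satisfies
$$f(x+R^ld)-f(x)\le-\varepsilon_0b/\sqrt2+C\nu^2.$$
This is negative if $b=\Lambda\nu^2$, with $\Lambda$ a large constant and $\nu$ small. By Lemma 5, $T\ge c\nu^{-2}$ with probability at least $c\nu^{n+\kappa}$. Hence $\Pr(T>t)\ge ct^{-(n+\kappa)/2}$. The statements about moments follow by integrating the tails. ∎

For Theorem 3 we need one edge that descends in $U$ and in $V$ at once.

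*Lemma 6:* There is $\theta>0$ such that, for all $d\in D(b,\nu)$, $y\in V$ and $s\in U$, some $l$ satisfies
$$\langle y,R^ld\rangle\le-\theta|y|\nu,\qquad\langle s,R^ld\rangle\le-\theta|s|b.$$

*Proof:* By separate scaling in $U$ and $V$, and by compactness, it suffices to make both inner products negative when $y,s\ne0$. For $0\le l<n$, put $a_l=\langle y,R^ld\rangle$ and $a'_l=\langle s,R^ld\rangle$.

By (2), the $a_l$ are not all zero, and $\sum_la_lR^lP_Ud=0$. Therefore at least two $a_l$ are nonzero, and $\sum_la_la'_l=0$.

If $n$ is odd, no $a'_l$ vanishes. If $n$ is even, $R$ turns $U$ by $\pi/n$, so at most one vanishes. Thus some product $a_la'_l$ is nonzero, and since the products sum to zero, some product is positive. Either this $l$ or $l+n$ has the required signs. ∎

*Proof of Theorem 3:* Put $\Lambda=4n/\theta+2\sqrt n$ and $\nu=\Lambda^{-1}(2\log(1/b))^{-1/n}$. For small $b$,
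$$\varphi(\Lambda\nu)\le\exp(-(\Lambda\nu)^{-n})=b^2.$$
Let $d\in D(b,\nu)$, so that $|P_Vd|\le2\sqrt n\,\nu$. Given $x=y+s$ with $y\in V$, $s\in U$ and $|s|\ge\sigma$, take $l$ from Lemma 6.

If $|y|\ge4n\nu/\theta$, the step $R^ld$ reduces $|y|$. Otherwise the new $V$-component has norm at most $\Lambda\nu$. In both cases the $\varphi$-term increases by at most $b^2$, so
$$f(x+R^ld)-f(x)\le-2\theta\sigma b+5b^2<0$$
for small $b$. By Lemma 5, $T\ge\sigma/(2b)$ with probability at least $cb^\kappa\nu^{n-\kappa}\ge cb^\kappa/\log(1/b)$. ∎

## VI. Proof of the Upper Bounds

### A. Dimensions Divisible by Four

Let $D_W=(P_W(p_i-p_1))_{i=2}^m\in W^{m-1}$. Then $\delta\ge c\min_W|D_W|$. The joint law of the $D_W$ is bounded by a constant times a product of uniform laws on balls. For upper bounds we may therefore treat them as independent and uniform. Small Fourier components govern the least singular value of random circulant matrices in the same way [14].

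Every sum of at most $L$ edges has the form
$$z=\sum_{i=2}^mg_i(R)(p_i-p_1), \tag{7}$$
where the $g_i$ are integer polynomials of degree less than $n$, taken from a fixed finite family.

*Proof of Theorem 4, parts 1) and 2):* Let $2^a\ge4$ be the largest power of two dividing $n$. The irreducible rational factors of $\lambda^n+1$ are distinct cyclotomic polynomials. Their orders are divisible by $2^{a+1}$, so their degrees are at least $2^a$.

A nonzero $g_i$ is coprime to one of these factors. Hence, for each nonzero tuple $(g_i)$, there are at least $2^{a-1}$ modes $W'$ for which $P_{W'}z$ is a surjective linear function of $D_{W'}$. By Proposition 1,
$$T\le C\max|D_W|^{-2}|z|^{-2},$$
where the maximum runs over the finitely many modes $W$ and nonzero tuples $(g_i)$.

For 1), project $z$ onto those of the above modes that differ from $W$. The result $z'$ is independent of $D_W$. It has a bounded density in dimension at least $2^a-2\ge2(m-1)$. Thus both $|D_W|$ and $|z'|$ are less than $r$ with probability at most $Cr^{2(m-1)}$. For $r\le1/2$, their product is less than $r$ with probability at most $Cr^{2(m-1)}\log(1/r)$. Take $r=Ct^{-1/2}$.

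For 2), choose two of the above modes, $W'$ and $W''$. Then
$$|D_W|^{-2}|z|^{-2}\le|D_W|^{-2}|P_{W'}z|^{-1}|P_{W''}z|^{-1}.$$
The reciprocal norm of a linear map of rank two is locally integrable. The worst case is $W\in\{W',W''\}$, which gives a function of $D_W$ that is homogeneous of degree $-3$. It is integrable on a ball because $D_W$ has dimension $2(m-1)\ge4$. ∎

### B. Two Points on the Sphere Function

Part 3) follows from part 1) when $4\mid n$. In the remaining cases, let $U_0=\ker(R+I)$ for odd $n$, and $U_0=\ker(R^2+I)$ for $n\equiv2\pmod4$. Put $d=p_2-p_1$ and $b=|P_{U_0}d|\ge\delta$.

The projections of the edges onto $U_0$ are, up to sign, $\kappa$ orthogonal vectors of length $b$. Let $\eta_1$ be the least norm of a nonzero vector $(I-P_{U_0})z$, where $z$ is a sum of at most $L$ edges. Then $\eta\ge\min\{b,\eta_1\}$. The next proposition replaces $\eta$ by $\eta_1$.

*Proposition 2:* In this setting, $T\le C\delta^{-2}\eta_1^{-2}$.

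*Proof:* Apply Lemma B in Appendix B with $M=q^L$, obtaining $N$ and $\Psi$. If $b^2\ge\eta_1^2/(2LN)$, Proposition 1 gives the claim. Assume the opposite.

Consider level $j$, and rescale the centers by $h^{-j}$. Write each center as $y+bs$, with $y\perp U_0$ and $s\in U_0$. Each success moves $s$ by a unit coordinate vector. Split the successes into windows of $N$, leaving fewer than $N$ over. Call a window *slow* if the squared norm decreases by less than $\eta_1^2/L$ during it, and *fast* otherwise. By Lemma 1, there are at most $C\rho_j^2/\eta_1^2$ fast windows.

Suppose that a slow window uses the same edge $v$ at $y+bs$ and at $y'+bs'$. Comparing the two decreases, and using $|s-s'|\le N$, gives
$$|\langle y-y',v\rangle|\le\frac{\eta_1^2}{2L}+Nb^2<\frac{\eta_1^2}{L}.$$
Consider the directed graph formed by the moves of $y$ in this window. If it contained a path of $L$ steps with distinct vertices, Lemma A would place two of them at distance less than $\eta_1$. This contradicts the definition of $\eta_1$. Every vertex is therefore reached from the first in fewer than $L$ steps, and $y$ takes at most $M$ values.

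Now apply Lemma B to $s$ and the numbers $|y|^2/b^2$. It shows that $\Psi(s)$ decreases by at least one in every slow window. It increases by at most $C$ in every fast window. It is nonnegative, and it is at most $C\rho_j/b$ at the start of the level. Hence the level has at most
$$C\big(\rho_j^2/\eta_1^2+\rho_j/\delta\big)$$
iterations. Sum over the levels as in Proposition 1, and use $\eta_1\le C$. ∎

*Proof of Theorem 4, part 3):* Suppose that $n$ is odd, and let $\delta'$ be the least of the $|P_Wd|$ over the planar modes. By (7), $\eta_1\ge c\delta'$, so
$$\delta\eta_1\ge c\min\{b\delta',\delta'^2\}.$$
We have $\Pr(b<r)\le Cr$ and $\Pr(\delta'<r)\le Cr^2$, and the two variables may be treated as independent. Since $1/\delta'$ has finite mean, $\Pr(\delta\eta_1<r)\le Cr$.

Suppose that $n\equiv2\pmod4$. Every irreducible factor of $\lambda^n+1$ other than $\lambda^2+1$ has degree at least four. An integer polynomial that is nonzero on a mode other than $U_0$ is therefore nonzero on two such modes. Hence
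$$\delta\eta_1\ge c\min_{W\ne W'}|P_Wd|\,|P_{W'}d|,$$
and $\Pr(\delta\eta_1<r)\le Cr^2\log(1/r)$ for $r\le1/2$.

In both cases, apply Proposition 2 with $r=Ct^{-1/2}$. ∎

## VII. Settings and Comparison With Experiments

### A. A Placement Without a Heavy Tail

On quadratics the heavy tail comes from the random shape of the population, and a fixed shape removes it. For the matrix (1), draw only $p_1$ at random and set
$$p_i=p_1+(i-1)e_1.$$
All edges then lie in $\mathbb Z^n$, and $|P_We_1|^2=\dim W/n$ for every mode. Thus $\delta$ and $\eta$ are positive constants. Proposition 1 gives $T\le C\log(2+1/\varepsilon)$ for every $p_1\in Q$.

### B. Published Trials

For $n=5$ and the matrix (1), the mode $U$ is spanned by $(1,-1,1,-1,1)^\top$. With $m=2$, Point 1 suggests that the slow trials are those with a large ratio $F=|d|^2/|P_Ud|^2$.

We computed $F$ from the first five coordinates of the first two points of each trial in [4, Table I]. Table I compares it with the iteration counts reported in [4, Tables IV, V and VIII] for $h^{2n}=1/2$.

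**TABLE I. Flatness and reported iterations ($n=5$, $m=2$)**

| Trial | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $F$ | 5.8 | 7.3 | **383** | **108** | 38 | **798** | 15 | 3.9 | 54 | 2.5 |
| Sphere | 500 | 488 | **2773** | **1209** | 435 | **3081** | 835 | 496 | 576 | 613 |
| Translated sphere | 657 | 526 | **2470** | **1559** | 425 | **5946** | 619 | 339 | 416 | 489 |
| Schwefel | 619 | 471 | **9742** | 2984 | 3023 | **32756** | 3805 | 969 | 2456 | 590 |

On both sphere functions, the three slowest trials are the three flattest, in the same order. On the Schwefel function, the two slowest are the two flattest. For $n=10$, where the predicted tail is lighter, the corresponding counts on the sphere function lie between 1234 and 2478. Ten trials cannot verify an exponent, so this comparison is only an illustration.

## VIII. Conclusion

For randomly placed search points and $n\ge3$, the convergence statement for the SPO algorithm cannot be improved to a finite expected running time. Under its own hypotheses, no moment of positive order need be finite, however many points are used. On strictly convex quadratics, the tail is bounded below by a power law. For two points on the sphere function, its exponent is exactly $1/2$ in odd dimensions and $1$ in even dimensions.

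We have not determined the exact exponent outside the cases of Theorem 4. In particular, we do not know whether the mean on quadratics is finite for odd $n$ and $m\ge4$. All our bounds are for a fixed dimension, and the dependence of their constants on $n$ remains to be studied.

## Appendix A

The induction below is the usual one for unavoidable patterns in words [15].

*Lemma A:* For every $q$ there is $L=L(q)$ with the following property. Let $y_0,\dots,y_L$ be a path in an inner product space, with $y_{t+1}-y_t=v(a_t)$, where the letters $a_t$ come from an alphabet of size at most $q$. Suppose that $|(y_s-y_t,v(a_t))|\le\mu$ whenever $a_s=a_t$. Then $\|y_t-y_s\|^2\le L\mu$ for some $s<t$.

*Proof:* Put $L(1)=2$ and $L(q)=L(q-1)(q^{L(q-1)}+1)$. We claim that every word of length $L(q)$ contains a consecutive block $XYX$ in which $X$ is nonempty and every letter of $Y$ occurs in $X$.

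This is clear for $q=1$. For $q>1$, cut the word into blocks of length $L(q-1)$. If one block omits a letter, apply induction to it. Otherwise every block contains all the letters, and two blocks are equal. Take these as the copies of $X$.

Let the two copies of $X$ start at times $s<t$, and put $z=y_t-y_s$. Corresponding points in the two copies differ by $z$. Hence $|(z,v(a))|\le\mu$ for every letter $a$ of $X$. The vector $z$ is a sum of at most $L$ such vectors $v(a)$, so $\|z\|^2\le L\mu$. ∎

## Appendix B

*Lemma B:* Let $\kappa\in\{1,2\}$ and $M\ge1$. There are an integer $N$ and a norm $\Psi$ on $\mathbb R^\kappa$ with the following property. Let $s_0,\dots,s_N$ be a walk whose steps are signed unit coordinate vectors. Let $Y_0,\dots,Y_N$ be real numbers taking at most $M$ values, such that $Y_t+|s_t|^2$ strictly decreases. Then $\Psi(s_N)\le\Psi(s_0)-1$.

*Proof:* The pairs $(s_t,Y_t)$ are distinct. We take three steps.

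*Step 1:* For $t\le t'$, we have
$$|s_{t'}|\le|s_t|+M. \tag{8}$$
To see this, pass from $t$ to the last time up to $t'$ with the same value of $Y$. This does not increase $|s|$. Then take one step and repeat. Fewer than $M$ single steps are needed.

*Step 2:* Let $Z=\{z\in\mathbb Z^\kappa:0<|z|\le M\}$ and $H=\bigcup_{z\in Z}z^\perp$. For $\kappa=1$, put $\psi=|\cdot|$. For $\kappa=2$, let $\psi$ be the norm whose unit ball is the convex hull of the unit vectors in $H$.

On each component of the complement of $H$, we have $\psi=\langle g,\cdot\rangle$, where $g$ lies in that component. For $\kappa=2$, $g$ points along the bisector. Consequently there is $\theta>0$ such that, for $s$ in the component and $z\in Z$,
$$\langle s,z\rangle<0\quad\Longrightarrow\quad\langle g,z\rangle\le-\theta.$$

Consider a stretch of $N_1$ steps starting at a point $s$ with $\operatorname{dist}(s,H)>MN_1$. It stays in one component. Erase the loops of the sequence $Y_t$ in the order in which they close. This divides the steps into cycles of at most $M$ steps and a remainder of fewer than $M$ steps.

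Let $z$ be the sum of the steps of one cycle. The changes of $Y$ along the cycle cancel, so
$$\sum\big(2\langle s_t,s_{t+1}-s_t\rangle+1\big)<0,$$
where the sum runs over its steps. Since $|s_t-s|\le N_1$, this gives $\langle s,z\rangle<MN_1$. If $z\ne0$, then $z\in Z$ and $|\langle s,z\rangle|>MN_1$. Hence $\langle s,z\rangle<0$, and $\langle g,z\rangle\le-\theta$.

Between erasures of cycles with $z\ne0$, the walk stays within distance $M$ of a fixed point. At most $M(2M+1)^2$ pairs $(s_t,Y_t)$ are available there. The number of such cycles is therefore at least $N_1/(M(2M+1)^2)-1$. The remainder changes $\psi$ by an amount bounded in terms of $M$. We can thus fix $N_1$ so that $\psi$ decreases by at least one on every such stretch.

*Step 3:* Let $N=N_1N_2$, and split the walk into $N_2$ stretches. Put $D=|s_0|-|s_N|$. By (8), all the $|s_t|$ lie in an interval of length $D+2M$.

Only $O(D+2M+1)$ points of $s_0+\mathbb Z^\kappa$ have norm in this interval and lie within $MN_1$ of $H$. The implied constant depends only on $M$ and $N_1$. Each of these points is visited at most $M$ times. So only $O(D+2M+1)$ stretches are not covered by Step 2, and each of them increases $\psi$ by $O(N_1)$. Hence
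$$\psi(s_N)-\psi(s_0)\le-N_2+\Lambda(D+2M+1),$$
with $\Lambda$ independent of $N_2$. Take $\Psi=\psi+\Lambda|\cdot|$ and $N_2\ge\Lambda(2M+1)+1$. ∎

## References

[1] K. Tamura and K. Yasuda, "Spiral dynamics inspired optimization," *J. Adv. Comput. Intell. Intell. Inform.*, vol. 15, no. 8, pp. 1116–1122, 2011.

[2] K. Tamura and K. Yasuda, "Spiral optimization algorithm using periodic descent directions," *SICE J. Control Meas. Syst. Integr.*, vol. 9, no. 3, pp. 134–143, 2016.

[3] V. Torczon, "On the convergence of pattern search algorithms," *SIAM J. Optim.*, vol. 7, no. 1, pp. 1–25, 1997.

[4] K. Tamura and K. Yasuda, "The spiral optimization algorithm: Convergence conditions and settings," *IEEE Trans. Syst., Man, Cybern., Syst.*, doi: 10.1109/TSMC.2017.2695577.

[5] C. Audet, "Convergence results for generalized pattern search algorithms are tight," *Optim. Eng.*, vol. 5, pp. 101–122, 2004.

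[6] L. N. Vicente, "Worst case complexity of direct search," *EURO J. Comput. Optim.*, vol. 1, pp. 143–153, 2013.

[7] J. Konečný and P. Richtárik, "Simple complexity analysis of simplified direct search," arXiv:1410.0390, 2014.

[8] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, "Direct search based on probabilistic descent," *SIAM J. Optim.*, vol. 25, no. 3, pp. 1515–1541, 2015.

[9] C. Huang and Z. Zhang, "Non-convergence analysis of probabilistic direct search," arXiv:2606.01320, 2026.

[10] Y. Akimoto, A. Auger, and T. Glasmachers, "Drift theory in continuous search spaces: Expected hitting time of the (1+1)-ES with 1/5 success rule," in *Proc. GECCO*, 2018; arXiv:1802.03209.

[11] P. K. Lehre and C. Witt, "Finite first hitting time versus stochastic convergence in particle swarm optimisation," arXiv:1105.5540, 2011.

[12] A. Lasota and J. A. Yorke, "On the existence of invariant measures for piecewise monotonic transformations," *Trans. Amer. Math. Soc.*, vol. 186, pp. 481–488, 1973.

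[13] J. Buzzi, "Intrinsic ergodicity of affine maps in $[0,1]^d$," *Monatsh. Math.*, vol. 124, pp. 97–118, 1997.

[14] M. W. Meckes, "Some results on random circulant matrices," in *High Dimensional Probability V*, IMS Collections, vol. 5, 2009, pp. 213–223.

[15] M. Lothaire, *Algebraic Combinatorics on Words*. Cambridge, U.K.: Cambridge Univ. Press, 2002, ch. 3.
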